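# Osgood's Condition and Strong Convergence of Multi-Parameter Projection Methods for Non-Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-parameter projection method of Hieu, Muu and Quy uses vanishing regularization parameters $\alpha_n$ to select a prescribed solution of a monotone and Lipschitz variational inequality in a Hilbert space. We determine when it still does so if the operator only has a concave modulus of continuity $\omega$. For the Armijo rule and nonincreasing $\alpha_n\to0$, the method converges strongly to the prescribed solution on all such solvable problems if and only if $\sum_n\omega^{-1}(\varepsilon\alpha_n)=\infty$ for every $\varepsilon>0$. Otherwise it converges to a wrong solution of a problem in $\mathbb R^3$. Consequently, the original theorem, with its Armijo rule and its conditions on $\alpha_n$, extends to $\omega$ exactly when Osgood's condition $\int_0^1dt/\omega(t)=\infty$ holds. For $\nu$-Hölder operators and $\alpha_n=(n+1)^{-q}$, $q>0$, the exact range is $q\le\nu$. This range is also exact for the self-adaptive stepsize rule when the correction stepsize is truncated at zero.

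**Keywords:** variational inequality, monotonicity, modulus of continuity, Osgood condition, linesearch, regularization.

**AMS Subject Classification:** 47J20; 65K15.

## 1 Introduction

Let $\Omega$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $\mathcal A:\mathcal H\to\mathcal H$ be monotone and continuous. We consider the problem

$$\text{Find }u^*\in\Omega\text{ such that }\langle\mathcal Au^*,u-u^*\rangle\ge0,\quad\forall u\in\Omega.\tag{VIP}$$

Its solution set $VI(\mathcal A,\Omega)$ is assumed to be nonempty. A $\gamma$-strongly monotone and $k$-Lipschitz operator $\mathcal F:\mathcal H\to\mathcal H$ singles out one solution, the unique point $u^\dagger\in VI(\mathcal F,VI(\mathcal A,\Omega))$. If $\mathcal F$ is a positive multiple of the identity, $u^\dagger$ is the solution of least norm.

The extragradient method [16], its half-space version [6] and the projection and contraction method [10, 20] converge weakly to some solution when $\mathcal A$ is Lipschitz. Hieu, Muu and Quy [12] combined them with regularization in the scheme

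$$\begin{cases}v_n=P_\Omega\big(u_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n)\big),\\ u_{n+1}=P_{T_n}\big(u_n-r\beta_n\lambda_n(\mathcal Av_n+\alpha_n\mathcal Fu_n)\big),\end{cases}\tag{1.1}$$

where $T_n\supset\Omega$ is a half-space, $\beta_n$ is a correction stepsize and $\lambda_n$ is found by an Armijo rule. They proved that $u_n\to u^\dagger$ if $\mathcal A$ is Lipschitz and

$$\text{(C1) }\alpha_n\to0,\qquad\text{(C2) }\sum_n\alpha_n=\infty,\qquad\text{(C3) }(\alpha_n-\alpha_{n-1})\alpha_n^{-2}\to0.$$

The scheme never uses the Lipschitz constant. How much continuity does it need in order to find $u^\dagger$?

Related results suggest that uniform continuity should be enough. Linesearch extragradient methods converge for continuous monotone operators in finite dimensions [13], and have explicit rates for Hölder operators [9, 23]. A self-adaptive rule is analyzed under uniform continuity in [21]. Viscosity methods with a linesearch converge strongly for uniformly continuous operators under (C1) and (C2), see [5]. In those methods, however, the anchoring weight does not depend on the stepsize. In (1.1) it is multiplied by $\lambda_n$, which may tend to zero at a rate that the user does not control.

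Classical iterative regularization [4] avoids this difficulty by prescribing the stepsizes. The recent analyses of regularized extragradient methods in [1, 2, 7] assume Lipschitz continuity, and inertial variants for generalized Lipschitzian mappings are considered in [14]. We know of no earlier necessary and sufficient condition linking the decay of $\alpha_n$ to the modulus of continuity of $\mathcal A$.

In this paper, we show that for a concave modulus $\omega$ the relevant condition is

$$\sum_n\omega^{-1}(\varepsilon\alpha_n)=\infty\quad\text{for every }\varepsilon>0.\tag{S}$$

For the Armijo rule, (C1) and (S) imply $u_n\to u^\dagger$ (Theorem 1). If a nonincreasing null sequence violates (S), then for every choice of the other parameters there is a problem in $\mathbb R^3$ on which the method converges to a different solution (Theorem 2). It follows that the theorem of [12] extends to $\omega$ if and only if $\omega$ satisfies Osgood's uniqueness condition for ordinary differential equations [19] (Theorem 3).

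We also treat the self-adaptive rule of [12, Remark 1], with $\beta_n$ truncated at zero and $\alpha_n$ nonincreasing. For that rule, sufficiency is proved for every modulus, and necessity when $\omega(t)/t^\nu$ is nonincreasing for some $\nu<1$.

Section 2 collects the tools. Section 3 describes the method and proves convergence. Section 4 establishes sharpness, and Section 5 works out some particular moduli.

## 2 Preliminaries

**Definition 1.** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. An operator $\mathcal A$ is *$\omega$-continuous* if, for some $K>0$,

$$\|\mathcal Au-\mathcal Av\|\le K\omega(\|u-v\|),\quad\forall u,v\in\mathcal H.$$

An *$\omega$-problem* is a collection $(\mathcal H,\Omega,\mathcal A,\mathcal F)$ as in Section 1 in which $\mathcal A$ is $\omega$-continuous.

By concavity, $\omega(t)/t$ is nonincreasing, $\omega^{-1}(a)/a$ is nondecreasing, and $\omega(t)\le\omega(1)(1+t)$. We use these facts freely.

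**Lemma 1.** *Let $u,G\in\mathcal H$.*

(i) *A point $w\in\Omega$ equals $P_\Omega u$ if and only if $\langle u-w,x-w\rangle\le0$ for all $x\in\Omega$.*

(ii) *$\|P_\Omega u-x\|^2\le\|u-x\|^2-\|u-P_\Omega u\|^2$ for all $x\in\Omega$.*

(iii) *The function $\lambda\mapsto\|u-P_\Omega(u-\lambda G)\|$ is nondecreasing on $(0,\infty)$.*

These properties are standard. For (iii), note that $P_\Omega(u-\lambda G)$ minimizes $\langle G,v\rangle+\|v-u\|^2/(2\lambda)$ over $\Omega$, and add the minimality inequalities for two values of $\lambda$.

For $\alpha>0$, the set $VI(\mathcal A+\alpha\mathcal F,\Omega)$ consists of one point $u_\alpha$, see [15, Chapter III]. The next result goes back to Browder [3].

**Lemma 2.** *$u_\alpha\to u^\dagger$ strongly as $\alpha\to0^+$.*

*Proof.* Monotonicity gives $\langle\mathcal Au_\alpha,u_\alpha-u^\dagger\rangle\ge0$, so $\langle\mathcal Fu_\alpha,u_\alpha-u^\dagger\rangle\le0$. Hence

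$$\gamma\|u_\alpha-u^\dagger\|^2\le\langle\mathcal Fu^\dagger,u^\dagger-u_\alpha\rangle,$$

and $\{u_\alpha\}$ is bounded. Since $\langle\mathcal Ax+\alpha\mathcal Fx,x-u_\alpha\rangle\ge0$ for $x\in\Omega$, Minty's lemma shows that every weak cluster point as $\alpha\to0$ solves (VIP). The right-hand side above therefore has a nonpositive upper limit. □

The last lemma follows by applying [22, Lemma 2.5] to $\max\{\Psi_n-b,0\}$.

**Lemma 3.** *Let $\Psi_n,\xi_n,b\ge0$ and $\pi_n\in[0,1]$, with $\sum\pi_n=\infty$ and $\sum\xi_n<\infty$. If $\Psi_{n+1}\le(1-\pi_n)\Psi_n+b\pi_n+\xi_n$ for all large $n$, then $\limsup\Psi_n\le b$.*

## 3 Multi-parameter projection methods without Lipschitz continuity

Throughout this section we consider an $\omega$-problem and a positive sequence $\alpha_n\to0$.

**Algorithm 1** (cf. [12]).

*Initialization:* Choose $u_0\in\mathcal H$, $\beta,\sigma>0$, $r\in(0,2)$, $l,\mu\in(0,1)$ and a summable sequence $p_n\ge0$.

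*Iterative steps:*

1. Compute $v_n=P_\Omega(u_n-\lambda_n(\mathcal Au_n+\alpha_n\mathcal Fu_n))$, and put $e_n=u_n-v_n$, $\Delta_n=\mathcal Au_n-\mathcal Av_n$. The stepsizes follow one of two rules.

   (R1) $\lambda_n$ is the largest number in $\{\sigma,\sigma l,\sigma l^2,\dots\}$ for which $\lambda_n\|\Delta_n\|\le\mu\|e_n\|$.

   (R2) $\lambda_0=\sigma$ and $\lambda_{n+1}=\min\{\lambda_n+p_n,\ \mu\|e_n\|/\|\Delta_n\|\}$.

2. Put $d_n=e_n-\lambda_n\Delta_n$, $g_n=\mathcal Av_n+\alpha_n\mathcal Fu_n$ and
$$T_n=\{x:\langle d_n-\lambda_ng_n,x-v_n\rangle\le0\},\qquad\beta_n=\min\Big\{\beta,\frac{\max\{0,\langle e_n,d_n\rangle\}}{\|d_n\|^2}\Big\}.$$

3. Compute $u_{n+1}=P_{T_n}(u_n-\tau_ng_n)$, where $\tau_n=r\beta_n\lambda_n$.

Quotients with zero denominator are read as $+\infty$. With (R1), this is exactly the method of [12]. Rule (R2) is that of [12, Remark 1], see also [17]. Our only change is the truncation of $\beta_n$ at zero. It is inactive under (R1), and eventually inactive under (R2) if $\mathcal A$ is Lipschitz.

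Lemma 1(i) gives $\Omega\subset T_n$, that is,

$$\lambda_n\langle g_n,v_n-x\rangle\le\langle d_n,v_n-x\rangle,\quad\forall x\in\Omega.\tag{3.1}$$

The definition of $\beta_n$ gives

$$\beta_n^2\|d_n\|^2\le\beta_n\langle e_n,d_n\rangle,\qquad\beta_n\|d_n\|\le\|e_n\|.\tag{3.2}$$

Set $\bar\mu=(1+\mu)/2$ and $E=\{n:\lambda_n\|\Delta_n\|>\bar\mu\|e_n\|\}$. Let $\chi_n=1$ for $n\in E$ and $\chi_n=0$ otherwise. Under (R1) the set $E$ is empty. The following constants depend only on the parameters:

$$\bar\lambda=\sigma+\sum_np_n,\quad\Lambda=\frac{\bar\lambda}{1-\mu/\bar\mu},\quad\underline\beta=\min\Big\{\beta,\frac{1-\bar\mu}4\Big\},\quad\Gamma=r(2-r)\underline\beta^2(1-\bar\mu)^2.$$

**Lemma 4.** (i) *Rule* (R1) *is well defined. If it returns $\lambda_n<\sigma$, then $\mu l\|e_n\|\le K\lambda_n\omega(\|e_n\|)$.*

(ii) *Under either rule, $0<\lambda_n\le\bar\lambda$ and $\sum_{n\in E}\lambda_n\le\Lambda$.*

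(iii) *If $n\notin E$, then $(1-\bar\mu)\|e_n\|\le\|d_n\|\le2\|e_n\|$ and $\beta_n\ge\underline\beta$.*

*Proof.* (i) Write $G=\mathcal Au_n+\alpha_n\mathcal Fu_n$, $v^\lambda=P_\Omega(u_n-\lambda G)$ and $e^\lambda=u_n-v^\lambda$. A rejected value $\lambda$ satisfies

$$\mu\|e^\lambda\|<K\lambda\,\omega(\|e^\lambda\|).\tag{3.3}$$

Suppose that all trial values are rejected. Since $\|e^\lambda\|\le\|e^\sigma\|$, relation (3.3) gives first $e^\lambda\to0$ and then $e^\lambda/\lambda\to0$. Thus $u_n\in\Omega$. Passing to the limit in $\langle e^\lambda/\lambda-G,x-v^\lambda\rangle\le0$, we get $\langle G,x-u_n\rangle\ge0$ for all $x\in\Omega$. Then $e^\sigma=0$ and $\sigma$ is accepted, a contradiction.

If $\lambda_n<\sigma$, apply (3.3) to $\lambda=\lambda_n/l$. The claim follows from $\|e_n\|\le\|e^\lambda\|$ and the monotonicity of $\omega(t)/t$.

(ii) Only (R2) needs a proof. For $n\in E$ we have $\lambda_{n+1}\le(\mu/\bar\mu)\lambda_n$. Hence, for all $n$,

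$$0<\lambda_{n+1}\le\lambda_n+p_n-(1-\mu/\bar\mu)\chi_n\lambda_n,$$

and summation gives both bounds.

(iii) The bounds on $\|d_n\|$ follow from the triangle inequality. Together with $\langle e_n,d_n\rangle\ge(1-\bar\mu)\|e_n\|^2$, they give $\beta_n\ge\underline\beta$. □

The stepsizes need not be bounded away from zero. We bound them instead in terms of the residual

$$R_n=\max\{\|e_n\|/\lambda_n,\ \|\Delta_n\|\}.$$

**Lemma 5.** *Suppose that $R_n\ge a_n$ for $n\ge N$, where $0<a_n\le\bar a$. Under* (R2)*, suppose also that $\{a_n\}$ is nonincreasing. Put $\lambda_*=\sigma$ under* (R1) *and $\lambda_*=\lambda_N$ under* (R2)*. If $0<c\le\mu l/K$ and $\omega^{-1}(c\bar a)\le\lambda_*\bar a$, then*

$$\lambda_na_n\ge\omega^{-1}(ca_n),\quad\forall n\ge N.$$

Every sufficiently small $c>0$ meets the two requirements.

*Proof.* By the choice of $c$, we have $\omega^{-1}(ca_n)\le\lambda_*a_n$ for $n\ge N$.

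Under (R1), this settles the case $\lambda_n=\sigma$. Otherwise $\|e_n\|=\lambda_nR_n\ge\lambda_na_n$, and Lemma 4(i) yields

$$\mu l\le K\lambda_n\frac{\omega(\|e_n\|)}{\|e_n\|}\le K\frac{\omega(\lambda_na_n)}{a_n},$$

which implies the claim.

Under (R2), the claim holds for $n=N$. Assume it for $n$ and put $t=\omega^{-1}(ca_n)$. Since $R_n\ge a_n$, either $\|e_n\|\ge\lambda_na_n$ or $K\omega(\|e_n\|)\ge a_n$. In both cases $\|e_n\|\ge t$, so

$$\frac{\mu\|e_n\|}{\|\Delta_n\|}\ge\frac{\mu t}{K\omega(t)}\ge\frac t{a_n}.$$

Therefore $\lambda_{n+1}\ge\omega^{-1}(ca_n)/a_n\ge\omega^{-1}(ca_{n+1})/a_{n+1}$. □

The next estimate is the usual projection and contraction inequality, compare [12, Lemma 6].

**Lemma 6.** *For all $x\in\Omega$ and all $n$,*

$$\|u_{n+1}-x\|^2\le\|u_n-x\|^2-(1-\chi_n)\Gamma\|e_n\|^2-2\tau_n\langle g_n,v_n-x\rangle.$$

*Proof.* Since $x\in T_n$, Lemma 1(ii) applied to $T_n$ gives

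$$\|u_{n+1}-x\|^2\le\|u_n-x\|^2-\|u_{n+1}-u_n\|^2-2\tau_n\langle g_n,u_{n+1}-x\rangle.$$

Since $u_{n+1}\in T_n$, we have $\lambda_n\langle g_n,u_{n+1}-v_n\rangle\ge\langle d_n,u_{n+1}-u_n\rangle+\langle d_n,e_n\rangle$. Completing the square and using (3.2), we obtain

$$\|u_{n+1}-u_n\|^2+2\tau_n\langle g_n,u_{n+1}-v_n\rangle\ge r(2-r)\beta_n^2\|d_n\|^2.$$

It remains to apply Lemma 4(iii). □

Put $h_n=\tau_n\alpha_n$ and $\Psi_n=\|u_n-u^\dagger\|^2$. Note that $h_n\to0$. In the rest of this section, $C$ denotes constants independent of $n$.

**Lemma 7.** *The sequences $\{u_n\}$ and $\{v_n\}$ are bounded, and for all large $n$,*

$$\Psi_{n+1}\le(1-\gamma h_n)\Psi_n-\tfrac\Gamma2(1-\chi_n)\|e_n\|^2+2h_n\langle\mathcal Fu^\dagger,u^\dagger-v_n\rangle+C\chi_n\lambda_n.\tag{3.4}$$

*Proof.* We have $\langle\mathcal Av_n,v_n-u^\dagger\rangle\ge0$ and

$$\langle\mathcal Fu_n-\mathcal Fu^\dagger,v_n-u^\dagger\rangle\ge\gamma\Psi_n-k\sqrt{\Psi_n}\,\|e_n\|\ge\frac\gamma2\Psi_n-\frac{k^2}{2\gamma}\|e_n\|^2.$$

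Thus Lemma 6 with $x=u^\dagger$ gives

$$\Psi_{n+1}\le(1-\gamma h_n)\Psi_n-\Big[(1-\chi_n)\Gamma-\frac{k^2h_n}\gamma\Big]\|e_n\|^2+2h_n\langle\mathcal Fu^\dagger,u^\dagger-v_n\rangle.\tag{3.5}$$

The last term is at most $h_n(\gamma\Psi_n/2+\|e_n\|^2+C_0)$ for a constant $C_0$. Hence $\Psi_{n+1}\le\max\{\Psi_n,2C_0/\gamma\}$ for all large $n\notin E$.

Since $\mathcal A$ grows at most linearly, we also have

$$\|e_n\|\le2\sqrt{\Psi_n}+\bar\lambda\|\mathcal Au_n+\alpha_n\mathcal Fu_n\|\le C(1+\sqrt{\Psi_n}).$$

So (3.5) gives $1+\Psi_{n+1}\le(1+C\lambda_n)(1+\Psi_n)$ for $n\in E$. By Lemma 4(ii), $\{\Psi_n\}$ is bounded, and then so is $\{e_n\}$. Now (3.4) follows from (3.5). □

The following lemma needs no condition like (C3). For Lipschitz operators, this feature is familiar from Maingé's analysis [18]. The case of (R2) is a discrete relative of the theorem of Cominetti, Peypouquet and Sorin [8] on Tikhonov flows.

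**Lemma 8.** *Suppose that* (R1) *is used, or that* (R2) *is used and $\{\alpha_n\}$ is nonincreasing. If $\sum h_n=\infty$, then $u_n\to u^\dagger$.*

*Proof.* Fix $\varepsilon>0$. By Lemma 2 and the boundedness of $\{v_n\}$, there is $\theta>0$ such that the regularized solution $x=u_\theta$ satisfies, for all $n$,

$$\langle\mathcal Fu^\dagger,u^\dagger-v_n\rangle\le\varepsilon+\langle\mathcal Fx,x-v_n\rangle\le\varepsilon+\theta^{-1}\langle\mathcal Av_n,v_n-x\rangle.$$

The second inequality uses the definition of $u_\theta$ and monotonicity. With $Q_n=2\theta^{-1}h_n\langle\mathcal Av_n,v_n-x\rangle$, relation (3.4) yields

$$\Psi_{n+1}\le(1-\gamma h_n)\Psi_n+2\varepsilon h_n+Q_n-\tfrac\Gamma2(1-\chi_n)\|e_n\|^2+C\chi_n\lambda_n.\tag{3.6}$$

From now on the constants may depend on $\theta$.

Consider (R1). By (3.1) and Lemma 4(iii), $Q_n\le Ch_n(\|e_n\|/\lambda_n+\alpha_n)$. By Lemma 4(i),

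$$\|e_n\|/\lambda_n\le\max\{\|e_n\|/\sigma,\ K\omega(\|e_n\|)/(\mu l)\}.$$

Hence there is $\varepsilon_0>0$ such that $Q_n\le\varepsilon h_n$ whenever $n$ is large and $\|e_n\|\le\varepsilon_0$. If $n$ is large and $\|e_n\|>\varepsilon_0$, then

$$Q_n\le C\alpha_n(\|e_n\|+1)\le\Gamma\|e_n\|^2/2.$$

In both cases $\Psi_{n+1}\le(1-\gamma h_n)\Psi_n+3\varepsilon h_n$.

Consider (R2), and put $D_n=\theta^{-1}\alpha_n\|u_n-x\|^2$, so that $D_n\to0$. Lemma 6 and $\alpha_{n+1}\le\alpha_n$ give $Q_n\le D_n-D_{n+1}+C\alpha_nh_n$. By (3.6), for large $n$,

$$\Psi_{n+1}+D_{n+1}\le(1-\gamma h_n)(\Psi_n+D_n)+3\varepsilon h_n+C\chi_n\lambda_n.$$

For either rule, Lemma 3 gives $\limsup\Psi_n\le3\varepsilon/\gamma$. Since $\varepsilon$ is arbitrary, $\Psi_n\to0$. □

We can now prove the convergence theorem.

**Theorem 1.** *Let $\{\alpha_n\}$ satisfy* (C1) *and* (S)*. Suppose that* (R1) *is used, or that* (R2) *is used and $\{\alpha_n\}$ is nonincreasing. Then, for every $\omega$-problem and every $u_0$, the iterates of Algorithm 1 converge strongly to $u^\dagger$.*

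*Proof.* By Lemma 8 we may assume that $\sum h_n<\infty$. Then $\lim\Psi_n$ exists by (3.4), and $\sum\lambda_n\alpha_n<\infty$ by Lemma 4(ii) and (iii).

Suppose that $R_n\ge\varepsilon\alpha_n$ for some $\varepsilon>0$ and all large $n$. Lemma 5 then gives $c>0$ with $\varepsilon\lambda_n\alpha_n\ge\omega^{-1}(c\varepsilon\alpha_n)$ for these $n$, contrary to (S). Therefore $\liminf R_n/\alpha_n=0$.

Take $x=u_{\alpha_n}$. By monotonicity, the definition of $u_{\alpha_n}$ and (3.1),

$$\alpha_n\langle\mathcal Fu_n-\mathcal Fx,v_n-x\rangle\le\langle g_n,v_n-x\rangle\le2R_n\|v_n-x\|.$$

Consequently,

$$\gamma\|v_n-u_{\alpha_n}\|\le k\|e_n\|+2R_n/\alpha_n.$$

Since $\|e_n\|\le\bar\lambda R_n$, Lemma 2 shows that $u_n\to u^\dagger$ along a subsequence. Hence $\lim\Psi_n=0$. □

## 4 Sharpness of the convergence condition

In this section $\{\alpha_n\}$ is positive, nonincreasing and tends to zero. The parameters of Algorithm 1 are arbitrary but fixed. When (R2) is used, we assume that

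$$\omega(t)/t^\nu\text{ is nonincreasing for some }\nu\in(0,1).\tag{4.1}$$

We construct a problem whose solution set is a line, along which the iterates have to travel. The stepsizes stay small as long as the iterates do not come too close to this line. We prevent them from doing so by giving the operator a small rotation around the line.

Replace $\omega$ by a large multiple of $\int_0^1\omega(xt)\,dx$. This integral is a modulus lying between $\omega/2$ and $\omega$. The replacement leaves the class of $\omega$-problems and condition (S) unchanged, and preserves (4.1). We may thus assume that

$$\omega\in C^1(0,\infty),\qquad\omega(1)\ge\max\{1,2/\sigma\}.$$

Since $r<2$, we can choose $s_*\in(1/2,3/4)$ and then $\delta\in(0,1/5]$ such that

$$r(s_*+2\delta)<1,\qquad(1-s_*)^{1-2\delta}\le1/2.\tag{4.2}$$

For $t>0$ define

$$m(t)=\frac1{\omega(t)}\int_0^t\Big(\frac xt\Big)^\delta\omega'(x)\,dx,\qquad\varphi=(2-m)\omega,\qquad\psi=\delta m\omega,\qquad\vartheta=\frac\psi\varphi.$$

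On $\mathbb C=\mathbb R^2$, put $B0=0$ and $Bz=(\varphi(|z|)+i\psi(|z|))\,z/|z|$ for $z\ne0$.

**Lemma 9.** (i) *We have $0<m\le1$, $\omega\le\varphi\le2\omega$ and $\delta m/2\le\vartheta\le\delta$. The function $\varphi$ is increasing and $\varphi(t)/t$ is nonincreasing.*

(ii) *$\vartheta(xt)\le x^{-2\delta}\vartheta(t)$ for $0<x\le1$.*

(iii) *$\omega(2m(t)t)\ge\omega(t)/2$.*

(iv) *$B$ is monotone and $\omega$-continuous with $K=15$, and $\omega(|z|)\le|Bz|\le3\omega(|z|)$.*

*Proof.* Let $J=t\omega'/\omega$. Then

$$0<J\le(1+\delta)m\le1.$$

The middle inequality follows from $\omega'(x)\ge\omega'(t)$ for $x\le t$. The last one follows by integrating by parts and using $\omega(x)\ge x\omega(t)/t$. Differentiation gives

$$t\varphi'=(J+\delta m)\omega,\qquad t\psi'-\psi=\delta\big(J-(1+\delta)m\big)\omega,\qquad tm'=J(1-m)-\delta m.$$

In particular $0<t\varphi'\le\varphi$, and (i) follows. Also

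$$\frac{t\vartheta'}\vartheta=\frac2{2-m}\cdot\frac{tm'}m\ge-2\delta,$$

which proves (ii).

Claim (iii) is obvious if $2m\ge1$. Otherwise, restricting the integral to $[2mt,t]$ gives

$$m\omega(t)\ge(2m)^\delta\big(\omega(t)-\omega(2mt)\big)\ge2m\big(\omega(t)-\omega(2mt)\big).$$

For (iv), the bounds on $|Bz|$ follow from (i). At $|z|=t>0$, the Jacobian of $B$ in the polar frame is

$$\begin{pmatrix}\varphi'&-\psi/t\\ \psi'&\varphi/t\end{pmatrix}.$$

Its symmetric part is positive semidefinite, because $(t\psi'-\psi)^2\le4\delta^2m^2\omega^2\le4t\varphi'\varphi$. So $B$ is monotone along segments avoiding the origin, and by continuity everywhere.

The norm of the Jacobian is at most $4\omega(t)/t$. Let $h=|z-z'|>0$. If $|z|>2h$, integration along the segment gives $|Bz-Bz'|\le4\omega(h)$. Otherwise $|Bz-Bz'|\le3\omega(2h)+3\omega(3h)\le15\omega(h)$. □

We run Algorithm 1 on the $\omega$-problem

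$$\mathcal H=\Omega=\mathbb C\times\mathbb R,\qquad\mathcal A(z,y)=(Bz,0),\qquad\mathcal F=\kappa I,\qquad u_0=(1,1),\tag{4.3}$$

where $\kappa>0$. Here $VI(\mathcal A,\Omega)=\{0\}\times\mathbb R$ and $u^\dagger=0$. Moreover $d_n=\lambda_ng_n$, so $T_n=\mathcal H$.

Write $u_n=(z_n,y_n)$, and let $w_n$ be the first component of $v_n$. Put

$$t_n=|z_n|,\qquad a_n=\kappa\alpha_ny_n,\qquad\eta_n=\kappa\alpha_n\lambda_n,\qquad\rho_n=r\beta_n,\qquad s_n=\lambda_n\varphi(t_n)/t_n.$$

Lemma 10 will show that $t_n>0$ for all $n$. With $d_n'=\lambda_nBw_n+\eta_nz_n$, the iteration reads

$$\begin{aligned}&z_n-w_n=(\eta_n+s_n+is_n\vartheta(t_n))z_n,\qquad e_n=(z_n-w_n,\lambda_na_n),\qquad d_n=(d_n',\lambda_na_n),\\ &z_{n+1}=z_n-\rho_nd_n',\qquad y_{n+1}=(1-\rho_n\eta_n)y_n=y_n-\rho_n\lambda_na_n.\end{aligned}\tag{4.4}$$

Since $\lambda_n\le\bar\lambda$ and $\rho_n\le r\beta$, we can take $\kappa$ so small that

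$$\kappa\alpha_0\le1,\qquad\eta_n\le\delta,\qquad\rho_n\eta_n\le\tfrac12\min\{1,\Gamma\}\quad\text{for all }n.\tag{4.5}$$

Then $\{y_n\}$ and $\{a_n\}$ are nonincreasing sequences in $(0,1]$. *All constants below are independent of $n$ and $\kappa$.*

**Lemma 10.** *There is $c_0\in(0,1)$ such that, whenever $t_n>0$:*

(i) *$\omega(t_{n+1})\ge c_0\,\omega(t_n)$;*

(ii) *if $s_n\ge2$, then $t_{n+1}\ge t_n$.*

*Proof.* We drop the index $n$ and write $\vartheta=\vartheta(t)$. Put $b_1=1-\eta-s$ and $b=w/z=b_1-is\vartheta$. Then $0<|b|\le1+2s$, and $|b|\le1$ if $b_1\ge0$. With

$$\tilde\vartheta=\vartheta(|w|),\qquad\tilde s=\lambda\varphi(|w|)/|w|,\qquad\zeta=(1+i\tilde\vartheta)b,$$

relation (4.4) becomes

$$z_{n+1}/z=1-\rho\eta-\rho\tilde s\zeta.\tag{4.6}$$

(i) Suppose first that $s\le s_*$. Then $b_1>0$ and $|w|\le t$, so both $|z-w|$ and $|d'|$ are at most $(s_*+2\delta)t$. Moreover,

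$$\beta_n\le\frac{|z-w|\,|d'|+\lambda^2a^2}{|d'|^2+\lambda^2a^2},$$

which implies

$$\beta_n|d'|\le\max\{|z-w|,|d'|\}.\tag{4.7}$$

Hence $t_{n+1}\ge(1-r(s_*+2\delta))t$.

Now suppose that $s>s_*$. We have $\operatorname{Im}\zeta=b_1\tilde\vartheta-s\vartheta$. If $b_1>0$, then $b_1\le|b|\le1$ and $b_1\le1-s_*$. Lemma 9(ii) and (4.2) then give

$$b_1\tilde\vartheta\le b_1^{1-2\delta}\vartheta\le\vartheta/2.$$

Thus $|\operatorname{Im}\zeta|\ge(s-1/2)\vartheta$, whatever the sign of $b_1$. By (4.6), $t_{n+1}/t$ is at least the distance from the real number $1-\rho\eta\ge1/2$ to the line $\mathbb R\zeta$. Therefore

$$\frac{t_{n+1}}t\ge\frac{|\operatorname{Im}\zeta|}{2|\zeta|}\ge\frac{s-1/2}{4(1+2s)}\,\vartheta\ge\frac{s_*-1/2}{4(1+2s_*)}\,\vartheta.$$

In both cases, Lemma 9(i) shows that $t_{n+1}\ge2c\,m(t)t$ for a constant $c\in(0,1)$. By Lemma 9(iii), $\omega(t_{n+1})\ge c\,\omega(t)/2$.

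(ii) For $s\ge2$ we have $\operatorname{Re}\zeta=b_1+s\vartheta\tilde\vartheta\le1-24s/25\le-1/2$. By Lemma 9(i), $\tilde s\ge s/(1+2s)\ge2/5$. Hence (4.6) gives $\operatorname{Re}(z_{n+1}/z)\ge1+\rho(1/5-\eta)\ge1$. □

**Lemma 11.** *There is $c_1>0$ such that $\omega(t_n)\ge c_1a_n$ for all $n$.*

*Proof.* We first find $c_2\in(0,1]$ such that

$$\omega(t_n)\le c_2a_n\quad\Longrightarrow\quad s_n\ge2.\tag{4.8}$$

Consider (R1), and let $c_2=\mu l/(3K)$. The premise of (4.8) implies $t_n\le1$. If $\lambda_n=\sigma$, then $s_n\ge\sigma\omega(1)\ge2$.

Suppose instead that $\lambda_n<\sigma$ and $s_n<2$. The trial point for the rejected value $\lambda_n/l$ has a first component $\tilde w$ with $|z_n-\tilde w|=|z_n-w_n|/l\le3t_n/l$. Its second component differs from $y_n$ by $\lambda_na_n/l$. Rejection therefore gives

$$\mu a_n<|Bz_n-B\tilde w|\le3K\omega(t_n)/l,$$

contrary to the premise.

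Consider (R2). Since $R_n\ge a_n$, Lemma 5 applies with $N=0$ and $\bar a=1$. It provides $c\in(0,1)$, independent of $\kappa$, such that $\lambda_n\ge c\,t^*/\omega(t^*)$, where $t^*=\omega^{-1}(ca_n)$. If $\omega(t_n)\le c_2a_n$ with $c_2\le c$, then $t_n\le t^*$, and (4.1) gives

$$s_n\ge c\,\frac{t^*}{t_n}\,\frac{\omega(t_n)}{\omega(t^*)}\ge c\Big(\frac{\omega(t^*)}{\omega(t_n)}\Big)^{1/\nu-1}\ge c\Big(\frac c{c_2}\Big)^{1/\nu-1}.$$

So (4.8) holds for small $c_2$.

Now put $c_1=c_0c_2$ and argue by induction, starting from $\omega(t_0)\ge1\ge a_0$. If $\omega(t_n)>c_2a_n$, use Lemma 10(i). Otherwise use (4.8) and Lemma 10(ii). In both cases $\omega(t_{n+1})\ge c_1a_n\ge c_1a_{n+1}$. □

**Theorem 2.** *Let $\{\alpha_n\}$ be a nonincreasing positive null sequence violating* (S)*. Suppose that* (R1) *is used, or that* (R2) *is used and* (4.1) *holds. Then, for all sufficiently small $\kappa>0$, the iterates of Algorithm 1 on the $\omega$-problem* (4.3) *converge to a solution of* (VIP) *at distance at least $1/2$ from $u^\dagger$.*

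*Proof.* Let $M\ge1$ satisfy $M^2\ge8r\beta/\Gamma$. We fix its value later, and require $M\kappa\alpha_0\le1$ in addition to (4.5). The constants $c_3$ and $C$ below are also independent of $M$. By (4.4),

$$|z_n-w_n|\ge s_nt_n\ge\lambda_n\omega(t_n).\tag{4.9}$$

By (3.2), $t_{n+1}-t_n\le2\|e_n\|$. We distinguish three cases.

*Case 1: $n\notin E$ and $\omega(t_n)>Ma_n$.* Lemma 6 with $x=(0,y_n)$ gives

$$t_{n+1}^2\le t_n^2-\Gamma|z_n-w_n|^2-2\rho_n\lambda_n\varphi(|w_n|)|w_n|-2\rho_n\eta_n\langle z_n,w_n\rangle+2\rho_n\lambda_n^2a_n^2.$$

Here $-\langle z_n,w_n\rangle\le|z_n-w_n|^2/4$, and $\lambda_na_n\le|z_n-w_n|/M$ by (4.9). Each of the last two terms is thus at most $\Gamma|z_n-w_n|^2/4$. Hence

$$t_{n+1}^2\le t_n^2-\tfrac\Gamma2s_n^2t_n^2-2r\underline\beta\,\lambda_n\varphi(|w_n|)|w_n|.$$

If $s_n<1/2$, then $|w_n|\ge t_n/4$, so $\lambda_n\varphi(|w_n|)|w_n|\ge s_nt_n^2/16$. If $s_n\ge1/2$, then $s_n^2\ge s_n/2$. With $c_3=\min\{\Gamma/8,r\underline\beta/16\}$, we obtain $t_{n+1}^2\le(1-2c_3s_n)t_n^2$ in both situations. Therefore

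$$t_{n+1}\le t_n-c_3\lambda_n\omega(t_n)\le t_n-c_3M\lambda_na_n.\tag{4.10}$$

*Case 2: $n\notin E$ and $\omega(t_n)\le Ma_n$.* Then $t_n\le1$, so $t_n\le\omega(t_n)$. Since $n\notin E$,

$$|Bz_n-Bw_n|\le\|e_n\|/\lambda_n\le|Bz_n|+t_n+a_n.$$

It follows that $\omega(|w_n|)\le7\omega(t_n)+a_n\le8Ma_n$. Put $\xi_n=\omega^{-1}(8M\kappa\alpha_n)$. Then $t_n\le\xi_n$ and $|w_n|\le\xi_n$. By Lemma 11 and (4.9),

$$c_1\lambda_na_n\le|z_n-w_n|\le2\xi_n.$$

Hence $\|e_n\|\le C\xi_n$, and

$$t_{n+1}+c_3M\lambda_na_n\le t_n+CM\xi_n.$$

*Case 3: $n\in E$.* We have $\|e_n\|\le\lambda_n(3\omega(t_n)+t_n+1)$ and $Ma_n\le1$. Thus

$$t_{n+1}+c_3M\lambda_na_n\le t_n+C\lambda_n(1+t_n).$$

Now set $V_n=1+t_n+c_3M\sum_{j<n}\lambda_ja_j$. The three cases give $V_{n+1}\le(1+C\chi_n\lambda_n)V_n+CM\xi_n$. By Lemma 4(ii),

$$V_n\le\exp(C\Lambda)\Big(2+CM\sum_j\xi_j\Big).$$

Fix $M$ so large that also $c_3M\ge6r\beta\exp(C\Lambda)$. Take $\varepsilon>0$ with $\sum\omega^{-1}(\varepsilon\alpha_j)<\infty$. For $8M\kappa\le\varepsilon$, convexity of $\omega^{-1}$ gives

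$$\sum_j\xi_j\le\frac{8M\kappa}\varepsilon\sum_j\omega^{-1}(\varepsilon\alpha_j).$$

Hence $CM\sum\xi_j\le1$ for all small $\kappa$. For these $\kappa$, relation (4.4) yields

$$1-y_n\le r\beta\sum_{j<n}\lambda_ja_j\le\frac{3r\beta\exp(C\Lambda)}{c_3M}\le\frac12.$$

Thus $y_n$ decreases to a limit $y_\infty\ge1/2$.

It remains to show that $t_n\to0$. By the three cases, $\{t_n\}$ is bounded and its positive increments are summable, so it has a limit. Suppose that the limit is positive. Since $a_n\to0$, Case 2 occurs only finitely often. Then (4.10) and Lemma 4(ii) give $\sum\lambda_n<\infty$.

On the other hand, $R_n\ge\omega(t_n)$ by (4.9). Lemma 5, applied to a constant sequence, gives $\inf\lambda_n>0$. This contradiction shows that $u_n\to(0,y_\infty)$. □

Fix the stepsize rule and all parameters, including $\{\alpha_n\}$. We call Algorithm 1 *reliable for $\omega$* if $u_n\to u^\dagger$ strongly for every $\omega$-problem and every $u_0$. Theorems 1 and 2 give the following criterion.

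**Corollary 1.** *Let $\{\alpha_n\}$ be a nonincreasing positive null sequence. With rule* (R1)*, Algorithm 1 is reliable for a modulus $\omega$ if and only if* (S) *holds. The same is true with rule* (R2) *if $\omega$ satisfies* (4.1).

Finally, we answer the question of Section 1.

**Theorem 3.** *Let $\omega$ be a modulus, and use rule* (R1) *with any fixed $\beta,\sigma,r,l,\mu$. Algorithm 1 is reliable for $\omega$ for every positive sequence satisfying* (C1)–(C3) *if and only if*

$$\int_0^1\frac{dt}{\omega(t)}=\infty.\tag{4.11}$$

*Proof.* By Tonelli's theorem,

$$\sum_{j\ge1}\omega^{-1}(1/j)=\int_0^{\omega^{-1}(1)}\lfloor1/\omega(t)\rfloor\,dt.$$

So (4.11) is equivalent to the divergence of this series.

Assume (4.11) and (C1)–(C3). Then $\alpha_{n-1}/\alpha_n\to1$, and hence $1/\alpha_n-1/\alpha_{n-1}\to0$. Thus $n\alpha_n\to\infty$. For each $\varepsilon>0$ we get $\varepsilon\alpha_n\ge1/n$ for large $n$. Therefore (S) holds, and Theorem 1 applies.

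Conversely, suppose that the series converges. Choose positive integers $N_j\to\infty$ with $\sum_jN_j\,\omega^{-1}(1/j)<\infty$. Let $1/\alpha_n$ run in increasing order through the numbers

$$j+i/N_j,\qquad j\ge1,\quad0\le i<N_j.$$

Then $\alpha_n$ decreases to zero and $\sum\alpha_n\ge\sum1/j=\infty$. If $1/\alpha_{n-1}\in[j,j+1)$, then

$$\frac{\alpha_{n-1}-\alpha_n}{\alpha_n^2}=\Big(\frac1{\alpha_n}-\frac1{\alpha_{n-1}}\Big)\frac{\alpha_{n-1}}{\alpha_n}\le\frac2{N_j}.$$

So (C1)–(C3) hold. However, $\sum\omega^{-1}(\alpha_n)\le\sum N_j\,\omega^{-1}(1/j)<\infty$, and Theorem 2 shows that the method is not reliable. □

**Remark 1.** If $r\le1$, the failure in Theorem 2 already occurs for convex minimization in the plane. Replace $\mathbb C$ by $\mathbb R$ and $\psi$ by $0$, so that $\mathcal A$ is the gradient of $(z,y)\mapsto\int_0^{|z|}\varphi$. The rotation was needed only in Lemma 10(i), which now has the following proof.

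By symmetry let $z_n>0$. If $w_n\le0$, then $z_{n+1}\ge z_n/2$. If $w_n>0$, then $s_n<1$ and $0<d_n'\le z_n-w_n$. In this case (4.7) gives $z_{n+1}\ge w_n$, while (4.4) gives $z_{n+1}/z_n\ge1/2-\beta\varphi(w_n)/\varphi(z_n)$. Hence $\varphi(z_{n+1})\ge\varphi(z_n)/(4\beta)$ or $z_{n+1}\ge z_n/4$, and either inequality suffices.

**Remark 2.** The obstruction is not caused by the variable correction stepsize. Under (R1), the bound $\|e_n-d_n\|\le\mu\|e_n\|$ implies

$$2\langle e_n,d_n\rangle\ge\|d_n\|^2+(1-\mu^2)\|e_n\|^2\ge2\|d_n\|^2/(1+\mu).$$

The choice $\beta=1/(1+\mu)$, $r=1+\mu$ therefore gives $\tau_n=\lambda_n$. So Theorems 1–3 also cover the regularized subgradient extragradient iteration (cf. [11]) with Armijo stepsizes.

## 5 Illustrations

**Example 1 [Hölder operators].** Let $\omega(t)=t^\nu$ with $0<\nu\le1$, and let $\alpha_n$ be a nonincreasing positive null sequence. With either rule, Algorithm 1 is reliable if and only if

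$$\sum_n\alpha_n^{1/\nu}=\infty.$$

Theorems 1 and 2 cover everything except necessity for $\nu=1$ under (R2). There, take $\mathcal H=\Omega=\mathbb R$, $\mathcal A=0$, $\mathcal F=\kappa I$ and $u_0=1$. Then $u_{n+1}=(1-\kappa h_n)u_n$, and the limit is nonzero if $\sum\alpha_n<\infty$ and $\kappa$ is small.

For $\alpha_n=(n+1)^{-q}$ with $q>0$, the criterion reads $q\le\nu$. The exponents $0.9$ and $0.5$ used in the experiments of [12] are thus reliable exactly for $\nu\ge0.9$ and $\nu\ge0.5$, respectively. The choice $\alpha_n=1/\log(n+2)$ is reliable for all Hölder exponents at once.

**Example 2 [Almost Lipschitz operators].** Let $\omega(t)=t\log^\theta(1/t)$ near zero, with $\theta>0$. Condition (4.11) holds exactly for $\theta\le1$. The theorem of [12] for rule (R1) therefore remains true for log-Lipschitz operators, and becomes false for every higher power of the logarithm.

**Example 3 [Uniformly continuous operators].** No nonincreasing positive null sequence works for all uniformly continuous monotone operators, even in $\mathbb R^3$. Given $\{\alpha_n\}$, put

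$$\omega(t)=\sqrt t+\sum_{j\ge0}(\alpha_j-\alpha_{j+1})\min\{\sqrt{2^jt},1\}.$$

This modulus satisfies (4.1) with $\nu=1/2$, and $\omega(2^{-n})\ge\alpha_n$. Hence $\sum\omega^{-1}(\alpha_n)<\infty$, and Theorem 2 applies to both rules.

## 6 Conclusions

We have found how much continuity the multi-parameter projection method needs in order to select the bilevel solution. With the Armijo rule, conditions (C1)–(C3) suffice precisely for Osgood moduli. For every concave modulus, (S) describes exactly the nonincreasing null sequences that work. The same criterion holds for the truncated self-adaptive rule under (4.1), and in all Hölder classes. Whether (S) is necessary for that rule for an arbitrary modulus is not settled here.

## References

[1] M.M. Alves, K. Chen and E.H. Fukuda. An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640, 2025.

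[2] R.I. Boţ and E. Chenchene. Extra-gradient method with flexible anchoring: strong convergence and fast residual decay. arXiv:2410.14369, 2024.

[3] F.E. Browder. Existence and approximation of solutions of nonlinear variational inequalities. *Proc. Natl. Acad. Sci. USA*, **56**:1080–1086, 1966.

[4] R.E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.*, **48**:114–126, 1974.

[5] G. Cai, Q.L. Dong and Y. Peng. Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. *J. Optim. Theory Appl.*, **188**:447–472, 2021.

[6] Y. Censor, A. Gibali and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.*, **148**:318–335, 2011.

[7] Z. Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.

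[8] R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations*, **245**:3753–3763, 2008.

[9] C.D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.*, **60**:277–310, 2015.

[10] B.S. He. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.*, **35**:69–76, 1997.

[11] D.V. Hieu, P.K. Anh and L.D. Muu. Strong convergence of subgradient extragradient method with regularization for solving variational inequalities. *Optim. Eng.*, **22**:2575–2602, 2021.

[12] D.V. Hieu, L.D. Muu and P.K. Quy. Strong convergence of multi-parameter projection methods for variational inequality problems. *Math. Model. Anal.*, **27**(2):242–262, 2022.

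[13] A.N. Iusem. An iterative algorithm for the variational inequality problem. *Comput. Appl. Math.*, **13**:103–114, 1994.

[14] B. Jiang, Y. Wang and J.-C. Yao. Multi-step inertial regularized methods for hierarchical variational inequality problems involving generalized Lipschitzian mappings. *Mathematics*, **9**:2103, 2021.

[15] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York, 1980.

[16] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, **12**:747–756, 1976.

[17] H. Liu and J. Yang. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.*, **77**:491–508, 2020.

[18] P.E. Maingé. A hybrid extragradient-viscosity method for monotone operators and fixed point problems. *SIAM J. Control Optim.*, **47**:1499–1515, 2008.

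[19] W.F. Osgood. Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. *Monatsh. Math. Phys.*, **9**:331–345, 1898.

[20] D.F. Sun. A class of iterative methods for solving nonlinear projection equations. *J. Optim. Theory Appl.*, **91**:123–140, 1996.

[21] M. Wang, H. Liu and J. Yang. Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349, 2025.

[22] H.K. Xu. Iterative algorithms for nonlinear operators. *J. London Math. Soc.*, **66**:240–256, 2002.

[23] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.
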